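# REDUCTION OF FRACTIONAL-CONVEX PROGRAMMING TO A SINGLE CONVEX PROBLEM WITH PRESCRIBED ACCURACY

Claude

*Autonomous unpublished manuscript*

Gol'shtein [1] developed two parallel theories: one for convex programming, and one for fractional-convex programming, where the numerator and denominator take values in a space ordered by a cone. We ask whether a problem of the second kind can be replaced by one problem of the first kind with the same value. The replacement is to be built from the same operators and cones by a linear rule that does not depend on them.

Suppose that the value lies in $[0,1]$ and the denominator lies between $e$ and $\kappa e$, where $e$ is interior to the cone. We show that accuracy $\varepsilon$ is achieved with $O(\log(1/\varepsilon))$ additional cone inequalities, whatever the spaces, the cones and $\kappa$. For fixed $\kappa>1$ this order is best possible among linear rules valid for all cones, so none of them is exact. The construction uses one homogenizing weight, whose range is necessarily exponential in $1/\varepsilon$. With several copies of the variable, weights $0$ and $1$ suffice, and the size is still $\varepsilon^{-o(1)}$ for fixed $\kappa$. Both reductions also approximate the value of Gol'shtein's dual problem when it does not exceed $1$.

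For a single scalar ratio an exact reduction is due to Charnes and Cooper [2] and Schaible [3]; see [4] for recent convexification results. Several ratios, or a cone ratio, are usually treated by a sequence of convex problems [5, 6] or by special interior-point methods [7]. The best previous reduction of our type that we know is Balas's disjunctive formulation [8] applied to a grid of levels. Its size is of order $1/\varepsilon$. Our results concern the size of formulations, and no advantage in running time over bisection is claimed.

**1.** Let $E,E_1,E_2$ be real B-spaces and $G\subset E$ a convex set. The spaces $E_1,E_2$ are ordered by convex cones $G_1,G_2$ containing zero. The cone $G_2$ is closed, differs from $E_2$, and has an interior point $e$. Let $\Phi:G\to E_1$ and $\Phi_1:G\to E_2$ be concave operators, and let $\Phi_2:G\to E_2$ be convex. The fractional-convex problem is

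$$f(x)=\inf_{\mu\in G_2^*,\ |\mu|=1}\frac{\mu(\Phi_1(x))}{\mu(\Phi_2(x))}\to\sup \tag{1}$$

under the conditions

$$\Phi(x)\ge0,\qquad x\in G. \tag{2}$$

Points satisfying (2) are **plans**, and $v$ is the supremum of $f$ over them. Fix $\kappa>1$. We call the problem **normalized** if $v\le1$, some plan has $f(x)\ge0$, and

$$e\le\Phi_2(x)\le\kappa e,\qquad x\in G. \tag{3}$$

Up to the choice of $e$, the lower bound in (3) is the uniform positivity required in [1]. The upper bound holds for some $\kappa$ whenever $\Phi_2$ is bounded. If it is known that $0\le a<v\le a'$, the other two conditions are obtained by replacing $\Phi_1$ with $(\Phi_1-a\Phi_2)/(a'-a)$. Since $G_2$ is closed, $f(x)\ge\tau$ is equivalent to $\Phi_1(x)\ge\tau\Phi_2(x)$.

A **scheme** with $M$ **copies** is a list of $N$ inequalities

$$\sum_l a_{il}Z_l+\Big(c_{i0}+\sum_l c_{il}\sigma_l\Big)e\ge0,\qquad i=1,\dots,N, \tag{4}$$

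with fixed real coefficients, in finitely many unknowns $Z_l\in E_2$ and $\sigma_l\in\mathbb R$. The vector unknowns include $P_1,Q_1,\dots,P_M,Q_M$. The scalar unknowns include the **weights** $s_1,\dots,s_M$ and the objective $\gamma$. Scalar inequalities are a special case of (4), and an equation is written as two inequalities. The **size** of the scheme is $M+N$.

A scheme turns (1), (2) into the problem $\gamma\to\sup$ under (4) and

$$s_j\Phi(x_j)\ge0,\qquad P_j\le s_j\Phi_1(x_j),\qquad Q_j\ge s_j\Phi_2(x_j), \tag{5}$$

where $x_j\in G$ and $s_j\ge0$. In the variables $(s_j,s_jx_j)$, which range over the convex cone generated by $\{1\}\times G$, this is a convex programming problem in the sense of [1]. Denote its value by $w$.

The scheme has **accuracy** $\varepsilon$ if $|w-v|\le\varepsilon$ for every normalized problem. It has **weight range** $\Lambda$ if, in addition, for each plan $x$ with $f(x)\ge0$ there is a feasible point of (4), (5) with $\gamma\ge f(x)-\varepsilon$ whose nonzero weights lie in $[1,\Lambda]$.

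The Charnes–Cooper transformation is the scheme $Q_1\le e$, $\gamma e\le P_1$. It is exact for $E_2=\mathbb R$. For a general cone it guarantees only $v/\kappa\le w\le v$.

**2.** The **nonnegative rank** of a matrix is the least number of nonnegative rank-one matrices with that sum. The following lemma adapts Yannakakis's factorization method [9]. Let $n=2^k$, $k\ge2$, and $I=\{0,\dots,n-1\}$.

**Lemma 1.** *Let*

$$\varphi(t,u)=\sum_{j=1}^M s_j(t)\varphi_j(u),\qquad s_j(t)\ge0,\quad\varphi_j(u)\ge0,\quad t,u\in I. \tag{6}$$

*Suppose that each of the two matrices*

$$S_b(t,u)=(t-u)\big(b\,\varphi(t,u)-1\big)+2,\qquad b\in\{1,\kappa\}, \tag{7}$$

*has nonnegative rank at most $r$. Then there is a scheme with $M$ copies and $N\le4M+6r+5$ such that, for every normalized problem:*

*a) each plan $x$ with $f(x)\ge0$ gives a feasible point with $\gamma\ge f(x)-4/n$ and with weights $s_j(t)$ for some $t\in I$;*

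*b) each feasible point with $\gamma\ge0$ gives a plan $\bar x$, a convex combination of the $x_j$, with $f(\bar x)\ge\gamma$.*

*In particular, $v-4/n\le w\le v$.*

**Proof.** Write $S_b(t,u)=\sum_{i=1}^r\alpha_{bi}(t)\beta_{bi}(u)$ with nonnegative factors. Impose $Z_{bi}\ge0$, $n\gamma\le n-1$, and

$$\sum_j\varphi_j(u)(nP_j-uQ_j)+(u-1-n\gamma)e=\sum_{b,i}\beta_{bi}(u)Z_{bi},\qquad u\in I. \tag{8}$$

Equation (8) depends linearly on the vector $(\varphi_j(u),\,u\varphi_j(u),\,u,\,1,\,\beta_{bi}(u))$, which has $2M+2r+2$ components. We therefore keep at most that many equations, of which the others are linear combinations. This gives the bound on $N$.

a) Choose $t\in I$ with $t\le nf(x)\le t+1$, and put $q=\Phi_2(x)$. Set

$$x_j=x,\quad s_j=s_j(t),\quad P_j=s_j\frac tn\,q,\quad Q_j=s_jq,\quad\gamma=\frac{t-3}{n},$$

$$Z_{1i}=\alpha_{1i}(t)\frac{\kappa e-q}{\kappa-1},\qquad Z_{\kappa i}=\alpha_{\kappa i}(t)\frac{q-e}{\kappa-1}.$$

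Conditions (5) hold, and $Z_{bi}\ge0$ by (3). Both sides of (8) equal $(t-u)\varphi(t,u)q+(u-t+2)e$.

b) Take $u=\lceil n\gamma\rceil\in I$ and $\theta_j=\varphi_j(u)s_j$. By (5) and (8),

$$\sum_j\theta_j\big(n\Phi_1(x_j)-u\Phi_2(x_j)\big)\ge(n\gamma+1-u)e.$$

The coefficient of $e$ is positive and $-e\notin G_2$, so $\sum\theta_j>0$. Every $x_j$ with $\theta_j>0$ is a plan. Hence $\bar x=\sum\theta_jx_j/\sum\theta_j$ is a plan, and concavity of $n\Phi_1-u\Phi_2$ gives $f(\bar x)\ge u/n\ge\gamma$. ∎

**3.** The first construction keeps a single copy of the variable.

**Theorem 1.** *For $\kappa>1$ and $0<\varepsilon\le1$ there is a scheme with one copy, of size at most $24\log_2(1/\varepsilon)+112$ and weight range $\kappa^{4/\varepsilon}$, such that*

$$v-\varepsilon\le w\le v$$

*for every normalized problem. At each feasible point with $\gamma\ge0$, the point $x_1$ is a plan and $f(x_1)\ge\gamma$.*

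**Proof.** Let $K=\sqrt\kappa$. We first show that the matrix $(t-u)(K^{t-u}-1)$, indexed by $2^m$ consecutive integers, has nonnegative rank at most $4m$. After its rows and columns are multiplied by positive numbers, it becomes $g(t-u)$, where

$$g(z)=z\sinh\beta z,\qquad\beta=\tfrac12\ln K.$$

Translate the index set so that it is symmetric about zero, and put $y=|t|$, $z=|u|$. If $t$ and $u$ have the same sign, then $g(t-u)=g(y-z)$. Otherwise

$$g(t-u)=g(y-z)+2y\cosh\beta y\,\sinh\beta z+2\sinh\beta y\cdot z\cosh\beta z. \tag{9}$$

Thus $g(t-u)-g(y-z)$ is a sum of four nonnegative rank-one matrices, two for each pattern of opposite signs. The matrix $g(y-z)$ is the one for $2^{m-1}$ consecutive points, with rows and columns repeated. For $m=0$ it is zero, and the assertion follows by induction.

Now take $k=\lceil\log_2(4/\varepsilon)\rceil$, $M=1$, $s_1(t)=K^t$ and $\varphi_1(u)=K^{-u-2}$. With $D=t-u$,

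$$S_\kappa=D(K^D-1)+2,\qquad S_1=(D-2)(K^{D-2}-1)+2K^{D-2}.$$

Both matrices have nonnegative rank at most $4(k+1)+1$. Lemma 1 gives size at most $24k+40$. The weights lie between $1$ and $K^{n-1}\le\kappa^{4/\varepsilon}$. ∎

Suppose that the operators are affine. If the plans form a polytope and $G_2$ is an orthant, Theorem 1 replaces a generalized linear-fractional problem by one linear program. If the plans form a compact spectrahedron and $G_2$ is the semidefinite cone, it replaces a generalized eigenvalue problem by one semidefinite program. The latter has $O(\log(1/\varepsilon))$ additional blocks of the order of $\Phi_2$.

The folding used in (9) goes back to Ben-Tal and Nemirovski's approximation of the disc [10]; its matrix form appears in [11, 12]. For finitely many positive scalar ratios $p_i/q_i$, approximate convexification is elementary if nonlinear operations are allowed, since $q_i^{m+1}/p_i^m$ is convex. Such operations are unavailable for a general cone, and they do not preserve linearity.

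**4.** The large weights can be removed by using more copies.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\kappa>1$, $0<\varepsilon\le1/4$, and*

$$L=\big(\kappa\log_2(1/\varepsilon)\big)^{C\log_2\log_2(1/\varepsilon)}.$$

*There is a scheme of size at most $L$ and weight range $1$, with integer coefficients of absolute value at most $L/\varepsilon$, such that $v-\varepsilon\le w\le v$ for every normalized problem. Assertion b) of Lemma 1 holds for it.*

The matrix $\varphi$ will imitate a randomized comparison of $t$ and $u$ by hashing their leading digits; cf. [13], and [14] for the link between protocols and factorizations. We use tree hashing as in [15] and shifted dyadic grids as in [16]. A small probability of error would only show that the matrices (7) are nonnegative. The main task is to factorize them exactly.

**Proof.** Take $k=\lceil\log_2(4/\varepsilon)\rceil$ and $\ell=\lceil\log_2(k+1)\rceil$. Let $d\in\{k+2,k+3\}$ be odd. Let $p$ be the least prime with $p\ge8d\ell(2\kappa k+1)$, so that $p=O(\kappa k^3)$. Put $\delta=1/(2d)$ and $\eta=\ell/p$.

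*Shifts.* Fix $t\in I$ and $0\le i\le k$. Since $d$ is odd, the numbers $(t+cn/d)/2^i$, $c=0,\dots,d-1$, are equally spaced modulo $1$. At most one of them is at distance less than $\delta$ from an integer. As $d>k+1$, some $c$ avoids this for every $i$. Fix such a $c$, and put $a(t)=\lfloor cn/d\rfloor$ and $T=t+a(t)$. Then

$$(T\bmod2^i)+1\ge\delta2^i,\qquad 2^i-(T\bmod2^i)\ge\delta2^i,\qquad0\le i\le k. \tag{10}$$

There are at most $d$ possible shifts $a$.

*Hashing.* For an integer $0\le U<2n$, let $U_0,\dots,U_k$ be its binary digits, $U_j$ having weight $2^j$. For $-1\le i\le k$, let $U^{>i}$ be the digit string with $U_0,\dots,U_i$ replaced by zeros. Write this string, padded with zeros, on the leaves of a binary tree of height $\ell$.

Given $\omega\in\mathbb F_p^\ell$, label a node of height $l$ by $y+\omega_ly'$, where $y,y'$ are the labels of its children. Let $h_\omega(U^{>i})$ be the label of the root. It is linear in the string.

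*A dictionary of columns.* For a shift $a$, put $U=u+a$. Choose $\omega$ and $i$, two digits of $U$, and two nodes of the tree of $U^{>i}$; repetitions are allowed. Take the indicator that these digits and labels have prescribed values, and multiply it by one of

$$1,\qquad U\bmod2^j,\qquad2^j-1-(U\bmod2^j),\qquad0\le j\le k.$$

Let $\mathcal B$ be the family of all functions of $u\in I$ so obtained. It has $O(k^7p^{\ell+2})$ members, with integer values in $[0,n]$.

Write $F\succeq F'$ if $F-F'$ is a nonnegative linear combination of members of $\mathcal B$. Any nonnegative function of two digits and two labels of one tree, multiplied by one of the displayed factors, is $\succeq0$. If $S_b(t,\cdot)\succeq0$ for every $t$, then $S_b$ has nonnegative rank at most $|\mathcal B|$.

*The matrix $\varphi$.* Fix $t$, and put $T=t+a(t)$ and $U=u+a(t)$. Define the following functions of $u$:

- $X_i$ is the indicator of $T_i\ne U_i$;
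- $B_i$ is the indicator of $T_i=1$, $U_i=0$;
- $W_i$ is the fraction of $\omega$ for which $h_\omega(T^{>i})=h_\omega(U^{>i})$.

Then $W_k=1$, and by linearity $W_{i-1}=W_i$ wherever $X_i=0$. Put

$$\varphi(t,u)=2\sum_{i=0}^kW_iB_i.$$

This has the form (6), with copies indexed by $(a,\omega,i,y)$, $y\in\mathbb F_p$. The weight is the indicator of

$$a(t)=a,\qquad T_i=1,\qquad h_\omega(T^{>i})=y.$$

The column factor is $2p^{-\ell}$ times the indicator of $U_i=0$, $h_\omega(U^{>i})=y$, where $U=u+a$. Thus $M\le d(k+1)p^{\ell+1}$, and all weights are $0$ or $1$.

We claim that

$$X_j(\eta-W_i)\succeq0\qquad\text{for }j>i. \tag{11}$$

Let $Y_l$ be the fraction of $\omega$ for which the trees of $T^{>i}$ and $U^{>i}$ agree at the ancestor of height $l$ of leaf $j$. Then $Y_0=1-X_j$ and $Y_\ell=W_i$.

Fix $\omega_1,\dots,\omega_{l-1}$. If the trees disagree at the ancestor of height $l-1$, at most one value of $\omega_l$ makes them agree at its parent. Hence $X_j(Y_{l-1}+1/p-Y_l)$ is an average of nonnegative functions of one digit and two sibling labels, and so is $\succeq0$. Summing over $l$ proves (11).

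*Factorization of $S_b$.* Put

$$D_i=\sum_{j\le i}2^j(T_j-U_j),\qquad D=D_k=t-u,\qquad D_{-1}=0,$$

$$H=\sum_j2^jX_j,\qquad A^+=\sum_iW_iB_iD_i,\qquad A^-=-\sum_iW_i(X_i-B_i)D_i.$$

Where $B_i=1$ we have

$$D_i=\big[(T\bmod2^i)+1\big]+\big[2^i-1-(U\bmod2^i)\big].$$

Where $X_i-B_i=1$ we have $-D_i=[2^i-(T\bmod2^i)]+(U\bmod2^i)$. Therefore (10) gives

$$A^\pm\succeq0,\qquad A^++A^-\succeq\delta\sum_i2^iW_iX_i. \tag{12}$$

Next, $W_iX_i-(W_i-W_{i-1})=W_{i-1}X_i$. Multiply this by $X_j$, sum over $i\ge j$, and use (11):

$$X_j\sum_{i\ge j}W_iX_i\succeq X_j(1-W_{j-1})\succeq\tfrac12X_j.$$

Since $2^i-\frac12\sum_{j\le i}2^jX_j=\frac12+\frac12\sum_{j\le i}2^j(1-X_j)$, it follows that

$$\sum_i2^iW_iX_i\succeq\frac12\sum_j2^jX_j\sum_{i\ge j}W_iX_i\succeq\frac14H. \tag{13}$$

For $j>i$, (11) gives $W_iB_i(T_j-U_j)\succeq-W_iX_j\succeq-\eta X_j$. Consequently

$$D\varphi=2A^++2\sum_{i<j}2^jW_iB_i(T_j-U_j)\succeq2A^+-2k\eta H. \tag{14}$$

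Finally, $D=\sum_i(W_iD_i-W_{i-1}D_{i-1})$, and the $i$-th term vanishes where $X_i=0$. Also

$$D_{i-1}+2^i=\big[(T\bmod2^i)+1\big]+\big[2^i-1-(U\bmod2^i)\big].$$

With (11) this gives $X_iW_{i-1}D_{i-1}\succeq-2^iX_iW_{i-1}\succeq-\eta2^iX_i$. Hence

$$-D=A^--A^++\sum_iX_iW_{i-1}D_{i-1}\succeq A^--A^+-\eta H. \tag{15}$$

Combining (12)–(15), we obtain for $1\le b\le\kappa$

$$D(b\varphi-1)\succeq(2b-1)A^++A^--(2bk+1)\eta H\succeq\Big(\frac\delta4-(2\kappa k+1)\eta\Big)H\succeq0,$$

by the choice of $p$. So Lemma 1 applies with $r=|\mathcal B|$.

Multiplying (8) by $p^\ell$ and rescaling the $Z_{bi}$ makes all coefficients integers of absolute value at most $2np^\ell$. The stated bounds follow from $p=O(\kappa k^3)$ and $\ell=O(\log k)$. ∎

We have not determined whether, for fixed $\kappa$ and bounded weights, the size can be made polynomial in $\log(1/\varepsilon)$.

**5.** The following lower bounds use only affine problems with one or two ratios. They concern schemes as defined in Section 1, and not formulations tailored to one particular cone.

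**Theorem 3.** *For every scheme of accuracy $\varepsilon>0$, the number $r=N+5M$ satisfies*

$$r^2\,2^r>\frac{(1-1/\kappa)^2}{25\,\varepsilon}.$$

*Thus, for fixed $\kappa>1$, the least size of a scheme of accuracy $\varepsilon$ is of exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$. No scheme is exact.*

**Theorem 4.** *If a scheme of accuracy $\varepsilon>0$ has weight range $\Lambda$ and $\chi=\kappa/M>1$, then*

$$M\Big(1+\frac{2\ln\Lambda}{\ln\chi}\Big)\ge\Big\lfloor\frac1{4\varepsilon}\cdot\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big\rfloor.$$

For one copy and $\kappa\ge4$, the range $\kappa^{O(1/\varepsilon)}$ in Theorem 1 is therefore optimal up to the constant in the exponent. For weight range $1$ we obtain $M\ge\min\{\kappa/4,\lfloor1/(12\varepsilon)\rfloor\}$. So the size in Theorem 2, unlike that in Theorem 1, must depend on $\kappa$.

**Proof of Theorems 3 and 4.** Write (4) for $E_2=\mathbb R$, $e=1$. Add unknowns $P_j',Q_j'$ and the inequalities

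$$P_j\le P_j',\qquad Q_j\ge Q_j',\qquad s_j\le Q_j'\le\kappa s_j,\qquad P_j'\ge0.$$

We obtain a polyhedron $\Pi$ given by $r$ affine inequalities $\pi_i(z)\ge0$.

For $u\in[0,1]$, consider the problem of maximizing $y/q$ over $1\le q\le\kappa$, $0\le y\le uq$. Its value is $u$. The scheme turns it into the linear program of maximizing $\gamma$ over $\Pi$ subject to $P_j'\le uQ_j'$. The value $w(u)$ of this program is within $\varepsilon$ of $u$. By linear programming duality there are $\beta_i(u)\ge0$ and $\varphi_j(u)\ge0$ such that, identically in $z$,

$$w(u)-\gamma+\sum_j\varphi_j(u)(P_j'-uQ_j')=\sum_i\beta_i(u)\pi_i(z). \tag{16}$$

For $t\in[0,1]$, consider the problem with a single plan and

$$G_2=\mathbb R^2_+,\qquad e=(1,1),\qquad\Phi_2=(1,\kappa),\qquad\Phi_1=t\Phi_2.$$

Its value is $t$. Choose a feasible point of (4), (5) with $|\gamma(t)-t|\le\varepsilon$. For Theorem 4, choose it with nonzero weights $s_j(t)$ in $[1,\Lambda]$.

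The two coordinates of this point give points $z(t,b)\in\Pi$, $b\in\{1,\kappa\}$. They have the same scalar unknowns, and $P_j'=tb\,s_j(t)$, $Q_j'=b\,s_j(t)$. Put $\varphi(t,u)=\sum_js_j(t)\varphi_j(u)$. Substitution in (16) gives

$$V_b(t,u):=w(u)-\gamma(t)+b(t-u)\varphi(t,u)=\sum_i\pi_i(z(t,b))\,\beta_i(u)\ge0. \tag{17}$$

Here $w(u)-\gamma(t)$ differs from $u-t$ by at most $2\varepsilon$.

To prove Theorem 3, put $c=1-1/\kappa$ and $h=25r^2\varepsilon/c^2$. Let $u-t\ge h$. The inequality $V_\kappa\ge0$ bounds $(u-t)\varphi(t,u)$ by $(w(u)-\gamma(t))/\kappa$. Hence

$$\frac c2(u-t)\le V_1(t,u)\le\frac32(u-t),\qquad\text{while}\quad V_1(u,u)\le2\varepsilon.$$

Consider the multiples of $h$ in $[0,1]$. Colour each pair $t<u$ of them by an index $i$ whose term in (17), for $b=1$, is at least $V_1(t,u)/r$. Suppose that $(t,u)$ and $(u,u')$ have the same colour. Each term has rank one, so

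$$V_1(t,u)V_1(u,u')\le r^2V_1(t,u')V_1(u,u).$$

This gives $c^2(u-t)(u'-u)\le12r^2\varepsilon(u'-t)$. Since $(u-t)(u'-u)/(u'-t)\ge h/2$, we get $h\le24r^2\varepsilon/c^2$, a contradiction.

We finish with the classical colouring argument for shift graphs. Assign to each point $u$ the set of colours of the pairs $(t,u)$, $t<u$. For $u<u'$, the colour of $(u,u')$ belongs to the set of $u'$ but not to that of $u$. The sets are therefore distinct, and $2^r\ge\lfloor1/h\rfloor+1>1/h$. This proves Theorem 3.

To prove Theorem 4, put $\theta=(\sqrt\chi-1)/(\sqrt\chi+1)$ and $h=2\varepsilon/\theta$. By (17),

$$\varphi(t,u)\ge1-\theta\quad\text{if }t\ge u+h,\qquad\varphi(t,u)\le\frac{1+\theta}\kappa\quad\text{if }t\le u-h.$$

Let $t_l=2lh$ for $1\le l\le\lfloor1/(2h)\rfloor$, and take $u=t_l-h$. Some index $j=j(l)$ has $s_j(t_l)\varphi_j(u)\ge(1-\theta)/M$. For this index $s_j(t_l)>0$, and

$$s_j(t_l)\ge\chi\,\frac{1-\theta}{1+\theta}\,s_j(t_{l'})=\sqrt\chi\,s_j(t_{l'})\qquad\text{for all }l'<l.$$

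Nonzero weights lie in $[1,\Lambda]$, so each index occurs as $j(l)$ at most $1+2\ln\Lambda/\ln\chi$ times. ∎

**6.** We return to duality. The dual of (1), (2) introduced in [1] has the value

$$\tilde v=\inf_{0\ne\mu\in G_2^*,\ \lambda\in G_1^*}\ \sup_{x\in G}\frac{\mu(\Phi_1(x))+\lambda(\Phi(x))}{\mu(\Phi_2(x))}\ \ge v.$$

Let $\tilde w$ be the value of the ordinary Lagrange dual of the convex problem, with multipliers attached to all the inequalities (4), (5).

**Theorem 5.** *For the schemes of Theorems 1 and 2, and every normalized problem with $\tilde v\le1$,*

$$\tilde v-\varepsilon\le\tilde w\le\tilde v.$$

*Hence the duality gaps of the fractional and the convex problem differ by at most $\varepsilon$.*

**Proof.** If $\tilde v\ge1-1/n$, the constraint $n\gamma\le n-1$ alone gives $\tilde w\le\tilde v$. Otherwise put $u=\lfloor n\tilde v\rfloor+1\in I$. Since $\tilde v<u/n$, there are $\mu\in G_2^*$ and $\lambda\in G_1^*$ with $\mu(e)=1$ and

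$$\mu(n\Phi_1(x)-u\Phi_2(x))+n\lambda(\Phi(x))\le0,\qquad x\in G.$$

Attach $\mu/n$ to equation (8) for this $u$, which is a linear combination of the retained equations. Attach $\beta_{bi}(u)\mu/n$ to $Z_{bi}\ge0$. To the three inequalities (5) attach $\varphi_j(u)\lambda$, $\varphi_j(u)\mu$ and $u\varphi_j(u)\mu/n$, respectively. The Lagrange functional becomes

$$\frac{u-1}n+\frac1n\sum_j\varphi_j(u)s_j\Big[\mu\big(n\Phi_1(x_j)-u\Phi_2(x_j)\big)+n\lambda(\Phi(x_j))\Big]\le\frac{u-1}n\le\tilde v.$$

This proves the upper bound.

If $\tilde v=0$, the lower bound follows from $\tilde w\ge w\ge-\varepsilon$. Otherwise choose $t\in I$ with $t<n\tilde v\le t+1$. Consider the convex set of pairs $(y_2,y_1)$ such that, for some $x\in G$,

$$y_2\le\Phi_1(x)-\tfrac tn\Phi_2(x),\qquad y_1\le\Phi(x).$$

Zero belongs to its closure. Indeed, strict separation would otherwise give $\mu\in G_2^*$ and $\lambda\in G_1^*$ with

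$$\mu\big(\Phi_1(x)-\tfrac tn\Phi_2(x)\big)+\lambda(\Phi(x))\le-1,\qquad x\in G.$$

Here $\mu\ne0$ because a plan exists, and we would obtain $\tilde v\le t/n$.

Thus there is a sequence in $G$ that satisfies $\Phi_1\ge\frac tn\Phi_2$ and $\Phi\ge0$ up to residuals tending to zero in norm. Apply to it the formulas in part a) of the proof of Lemma 1, with this fixed $t$. The resulting points satisfy (4) exactly and (5) up to vanishing residuals, and have $\gamma=(t-3)/n$. They form a generalized plan of the convex problem in the sense of [1]. For any fixed multipliers, the supremum of the Lagrange functional is therefore at least $(t-3)/n\ge\tilde v-\varepsilon$. ∎

## CITED LITERATURE

1. E. G. Gol'shtein, Dual problems of convex and fractional-convex programming in functional spaces, *DAN SSSR*, 172, 1007 (1967).
2. A. Charnes, W. W. Cooper, *Naval Res. Logist. Quart.*, 9, 181 (1962).
3. S. Schaible, *Z. Oper. Res.*, 18, 187 (1974).
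4. T. He, S. Liu, M. Tawarmalani, Convexification techniques for fractional programs, arXiv:2310.08424.
5. J.-P. Crouzeix, J. A. Ferland, S. Schaible, *J. Optim. Theory Appl.*, 47, 35 (1985).
6. A. Agrawal, S. Boyd, Disciplined quasiconvex programming, arXiv:1905.00562.
7. Yu. Nesterov, A. Nemirovskii, *Math. Program.*, 69, 177 (1995).
8. E. Balas, *Ann. Discrete Math.*, 5, 3 (1979).
9. M. Yannakakis, *J. Comput. System Sci.*, 43, 441 (1991).
10. A. Ben-Tal, A. Nemirovski, *Math. Oper. Res.*, 26, 193 (2001).
11. S. Fiorini, T. Rothvoß, H. R. Tiwary, *Discrete Comput. Geom.*, 48, 658 (2012).
12. P. Hrubeš, *Inform. Process. Lett.*, 112, 457 (2012).
13. N. Nisan, The communication complexity of threshold gates, in: *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993, p. 301.
14. Y. Faenza, S. Fiorini, R. Grappe, H. R. Tiwary, *Math. Program.*, 153, 75 (2015).
15. M. N. Wegman, J. L. Carter, *J. Comput. System Sci.*, 22, 265 (1981).
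16. T. M. Chan, *Discrete Comput. Geom.*, 20, 359 (1998).
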